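# Branch Scaling Alone Regularizes Narrow ResNets of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization theory of residual branch scaling sends the width to infinity first. In that limit, a ResNet whose scaling factor $\alpha$ does not decay with depth becomes unable to learn, while a rapidly scaled one is minimax optimal if it is stopped early. We analyze the same mirrored network and the same gradient flow when the depth is much larger than the width, and find a different law. At **constant width**, the worst-case excess risk over $\beta$-smooth targets in dimension $d$, with $0<\beta\le1$, is
$$\alpha^{4\beta/d}+\frac1{n\alpha^2}$$
up to factors $n^{o(1)}$. This holds at every sufficiently large depth $L$, throughout a training period exponentially long in $L\alpha^2$. A scaling factor that does not depend on depth therefore attains the minimax exponent, with no penalty and no tuned stopping time. We also prove that the unscaled network, $\alpha=1$, is consistent at arbitrarily large depth when its width grows slowly.

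## 1. Introduction

Skip connections make very deep networks trainable (He et al., 2016). Shrinking the residual branches extends this to thousands of layers without normalization (Zhang et al., 2019; Bachlechner et al., 2021). Such networks are often deeper than they are wide.

Yu et al. (2026) proposed that the branch scale also acts as a regularizer. They approximated a wide ResNet by regression with its neural tangent kernel (NTK). When $\alpha$ is constant or equals $L^{-1/4}$, this kernel degenerates as $L\to\infty$. When $\alpha=L^{-\gamma}$ with $\gamma\in(1/2,1]$, early stopping gives the minimax rate.

Two questions remain. First, the width in these results grows with both the depth and the sample size, so they do not describe deep, narrow networks. Second, it is the stopping time that balances bias against variance there, while the scale only keeps the kernel from degenerating. We show that in narrow networks the scale itself sets this balance.

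### 1.1 Main Content and Contributions

1. *Kernel Regression of Depth-Independent Rank.* Once $L\alpha^2$ exceeds the width $m$ by a logarithmic factor, training follows a random kernel of rank $O(m^3\alpha^{-2}\log(m/\alpha))$, however many parameters the network has.

2. *Learnability without Scaling.* With $\alpha=1$, the network is consistent for every bounded target if $m\to\infty$ and $m^3\log^2n=o(n)$. There is no upper limit on the depth. The unlearnability of unscaled ResNets thus depends on the order of the limits.

3. *A Sharp Bias–Variance Law in the Branch Scale.* At constant width, we prove matching upper and lower bounds $n^{o(1)}(\alpha^{4\beta/d}+1/(n\alpha^2))$. To our knowledge, this is the first proof that gradient training attains a nonparametric minimax exponent at a width independent of the sample size.

### 1.2 Organization of the Paper

Sections 1.3 and 1.4 cover earlier work and notation. Section 2 reduces training to kernel regression, Section 3 states the risk bounds, and Section 4 discusses their scope. The proofs are in Appendices A–D.

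### 1.3 Related Works

**Generalization of Wide Networks.** Huang et al. (2020), Hayou et al. (2021) and Belfer et al. (2024) studied the infinite-width kernels of deep ResNets. Lai et al. (2023) and Yu et al. (2026) derived rates for the trained networks. For deep feedforward networks, Zhou et al. (2026) obtain optimal rates at widths polynomial in $L$, $n$ and $d$. Our kernel is random and is never compared with an infinite-width limit.

**Signal Propagation at Finite Width.** The tangent kernel fluctuates when depth is comparable to width (Hanin and Nica, 2020b). Li et al. (2021) and Hayou (2023) describe deep ResNets at initialization, and Jakub and Nica (2024) and Li and Nica (2024) follow the angle between two inputs. We need to control the whole input domain at once. We use the sign symmetrization of Hanin and Nica (2020a).

**Depth as a Substitute for Width.** Narrow networks approximate well (Hanin and Sellke, 2017; Yarotsky, 2018), but those results do not concern training. Chizat (2025) shows that for branch scales below $L^{-1/2}$ and a fixed number of gradient steps, the effective width is the product of width and depth. We work above that scale, where the effective size depends on $\alpha$ instead of $L$.

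The principle that a large output scale linearizes training is due to Chizat et al. (2019). Our approximation argument builds on the idea that regular features beat the Monte Carlo rate (Makovoz, 1996; Bach, 2017). Here the features are dependent, and the preceding layers bend them.

### 1.4 Notations and Settings

**Fundamental Settings.** Let $x_1,\dots,x_n$ be independent and uniform on $\mathcal X=[0,1]^d$, with $n\ge8$. We observe $y_i=f_*(x_i)+\varepsilon_i$, where $|f_*|\le1$ and the noise is independent $\mathcal N(0,\sigma_0^2)$ with fixed $\sigma_0>0$. The excess risk is $\mathcal E(f)=\|f-f_*\|^2$. We write $[f]$ for $f$ clipped to $[-1,1]$.

**Other Notations.** We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ or operator norm, and $\|\cdot\|_n$ for the empirical $L^2$ norm. Put $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$, $\bar x=(x,1)$ and $\tilde h=h/|h|$. Positive constants $c,C$ may depend on $d$. The symbol $o_m(1)$ denotes a quantity that vanishes as $m\to\infty$, uniformly in $n,\alpha,L$.

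## 2. Reduction of Narrow ResNets to Kernel Regression

### 2.1 Review of the ResNet Model

**Network Architecture and Initialization.** We use the model of Yu et al. (2026). For $\alpha\in(0,1]$, let $a=\sqrt2\,\alpha/m$, let $\sigma$ be the ReLU, and set
$$h_0(x)=\frac{A\bar x}{\sqrt m},\qquad h_\ell=\Phi_\ell(h_{\ell-1}),\qquad \Phi_\ell(h)=h+aV_\ell\,\sigma(W_\ell h),\qquad g(x)=v\cdot h_L(x).$$
The entries of $A\in\mathbb R^{m\times(d+1)}$, $V_\ell,W_\ell\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$ are independent standard normals. As in their analysis, the predictor is mirrored: $f=(g^{(1)}-g^{(2)})/\sqrt2$, where the two copies have the same initialization. The trainable parameter $\theta$ collects the $V_\ell,W_\ell$ of both copies. Unless stated otherwise, $h_\ell$ and $g$ refer to initialization.

Throughout, we assume
$$T:=L\alpha^2\ \ge\ m\log(n/\alpha).\tag{1}$$

**Training.** The output scale grows with depth, so we choose the unit of time using $S=|h_L(0)|$, which does not depend on the data:
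$$\dot\theta_t=-S^{-2}\,\nabla_\theta\,\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta_t)-y_i\big)^2.$$
This is ordinary gradient flow with a rescaled clock. The estimator is $\hat f_t=[f(\cdot\,;\theta_t)]$.

**Tangent Features and Kernel Regression.** Let $\phi(x)=S^{-1}\nabla_\theta f(x;\theta_0)$, with $\sigma'(0)=0$, and let $\mathcal V$ be the space of functions $w\cdot\phi$ on $\mathcal X$. Let $\bar w_t$ be the gradient flow of $\frac12\|w\cdot\phi-y\|_n^2$ started at zero. The function $\mathsf L_ty=\bar w_t\cdot\phi$ is linear in $y$.

### 2.2 Training Follows a Kernel of Depth-Independent Rank

**Theorem 2.1.** *Let $\delta\in(0,1)$ and $m\ge m_0(d,\delta,\sigma_0)$, and assume (1). With probability at least $1-\delta$:*

*(i) $\dim\mathcal V\le k_*:=Cm^3\alpha^{-2}\log(m/\alpha)$;*

*(ii) the gradient flow has a unique solution on $[0,e^{T/20}]$, and $\|\hat f_t-[\mathsf L_ty]\|\le e^{-cT}$ on this interval.*

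The first $m/\alpha^2$ layers squeeze the image of $\mathcal X$ into a narrow cone, which then shrinks exponentially. Sufficiently late layers act linearly on this cone. They contribute almost no new features, but they increase $S$, which makes training linear.

## 3. Effects of Branch Scaling on Generalization at Finite Width

All bounds concern the time window
$$\mathcal I=[\,n^4,\ e^{T/20}\,].$$
It does not depend on the target, and its right endpoint tends to infinity with the depth.

### 3.1 Constant Scaling Factors Remain Learnable at Arbitrary Depth

**Theorem 3.1.** *Let $m,\alpha,L$ depend on $n$ and satisfy (1), with $m\to\infty$ and $m^3\alpha^{-2}\log^2n=o(n)$. Then for every measurable $f_*$ with $|f_*|\le1$,*
$$\sup_{t\in\mathcal I}\mathcal E(\hat f_t)\to0\quad\text{in probability}.$$

For example, one may take $\alpha=1$, $m=\lceil n^{1/4}\rceil$ and any $L\ge m\log n$.

The opposite order of limits behaves differently. If $m\to\infty$ and then $L\to\infty$, Theorem 3.1 of Yu et al. (2026) makes the normalized kernel proportional to $|\bar x||\bar x'|(1+3\cdot\mathbf 1_{x=x'})$. Their statement is for the sphere, but it involves only the angle between $\bar x$ and $\bar x'$. Off the training set, this kernel predicts a multiple of $|\bar x|$ whatever the labels are.

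### 3.2 The Scaling Factor Alone Achieves the Minimax Exponent

**Assumption 3.2 (Smoothness).** For some $\beta\in(0,1]$ and $R\ge1$, the target lies in the Sobolev class $\mathcal F_\beta(R)=\{f:|f|\le1,\ \|f\|_{H^\beta(\mathcal X)}\le R\}$.

**Theorem 3.3.** *Fix $\delta\in(0,1)$, a width $m\ge m_0(d,\delta,\sigma_0)$, $\beta\in(0,1]$ and $\epsilon>0$. For all sufficiently large $n$, the following holds for all $\alpha,L$ satisfying (1), all $R\ge1$ and all $f_*\in\mathcal F_\beta(R)$. With probability at least $1-\delta$,*
$$\sup_{t\in\mathcal I}\mathcal E(\hat f_t)\le n^{\epsilon}\Big(R^2\alpha^{4\beta/d}+\frac1{n\alpha^2}\Big).$$

**Corollary 3.4.** *With $\alpha=n^{-d/(4\beta+2d)}$, the bound is $2R^2n^{-2\beta/(2\beta+d)+\epsilon}$ at every depth satisfying (1).*

The exponent $2\beta/(2\beta+d)$ is minimax (Stone, 1982). Taking $L\asymp\alpha^{-1/\gamma}$ shows that every scaling $\alpha\asymp L^{-\gamma}$ with $0<\gamma<1/2$ attains it at a suitable depth. This includes $\gamma=1/4$.

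Both terms in Theorem 3.3 are necessary.

**Theorem 3.5.** *Fix $\delta,m,\beta,\epsilon$ as in Theorem 3.3. Let $n$ be sufficiently large, assume (1) and $n\alpha^2\ge n^\epsilon$, and let $t\in\mathcal I$. There is an $f_*\in\mathcal F_\beta(1)$ such that, with probability at least $1-\delta$,*
$$\mathcal E(\hat f_t)\ge n^{-\epsilon}\Big(\alpha^{4\beta/d}+\frac1{n\alpha^2}\Big).$$

### 3.3 Further Discussion

The network behaves like a series estimator with $\alpha^{-2}$ terms, although it has $4Lm^2$ trainable parameters. Decreasing $\alpha$ *increases* its capacity, because more layers see the inputs before they collapse. A scale that is too large underfits, and one that is too small overfits. In this regime the best scale is determined by the sample size and the smoothness, and it does not change when layers are added.

## 4. Discussion

**Conclusion.** In deep, narrow ResNets, the branch scale is a regularization parameter with a sharp bias–variance law. Tuning it alone gives the minimax exponent at constant width. Leaving it at one still permits consistency at arbitrarily large depth.

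**Limitations.** The mirrored initialization is essential to our proofs, since the two copies have exponentially large outputs that cancel. We clip the predictor and make no claim after time $e^{T/20}$. The sharp law is proved for $\beta\le1$ and up to factors $n^\epsilon$, with constants that depend badly on $m$. Scales $\alpha\lesssim L^{-1/2}$ at constant width are not covered. We report no experiments.

## A. Proof of Theorem 2.1

In all appendices we condition on an $A$ for which the singular values of $A/\sqrt m$ are within $m^{-1/4}$ of one. This event has probability $1-o_m(1)$. Let $\mathscr F_\ell$ be generated by the first $\ell$ layers. Within a layer, $V_j$ denotes a column of $V$ and $w_j$ a row of $W$. Define
$$M_\ell(h)=I+aV_\ell\operatorname{diag}(\mathbf 1\{W_\ell h>0\})W_\ell,$$
$$J_{k,\ell}(x)=M_\ell(h_{\ell-1}(x))\cdots M_{k+1}(h_k(x)),\qquad p_\ell(x)=J_{\ell,L}(x)^\top v.$$
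Almost surely all these matrices are invertible. By homogeneity,
$$h_\ell=J_{k,\ell}\,h_k,\qquad g=p_\ell\cdot h_\ell.\tag{2}$$

### A.1 Initialization

**Lemma A.1.** *Let $z$ be a unit vector.*

*(a) The law of $M=M_\ell(h)$ does not depend on $h\neq0$ and is invariant under orthogonal conjugation. Hence $J=J_{k,\ell}(x)$ is independent of $\mathscr F_k$. The ratio $Y=\sqrt m\,|Jz|/\|J\|_F$ satisfies $\|Y\|_{(q)}\le C_q$ and $\mathbb P(Y\le s)\le C\sqrt s$.*

*(b) For real $q>-m/4$,*
$$\mathbb E|Mz|^q\le(1+\alpha^2)^{q/2}(1+C_q\alpha^2/m).$$
*For $q\ge2$, the same bound holds for $|\Phi(h)-\Phi(h')|/|h-h'|$. If $h,h'$ are unit vectors, it holds with the extra factor $1-c\alpha^2|h-h'|$.*

*Proof.* (a) Changing the sign of $(V_j,w_j)$ fixes $V_jw_j^\top$ and flips the activation. Thus $M$ has the law of $I+a\sum_j\chi_jV_jw_j^\top$, where the $\chi_j\in\{0,1\}$ are independent fair coins. This gives the invariance and the independence.

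By invariance, $Y^2$ has the law of $\sum_i\lambda_i\,mu_i^2$, where $u$ is uniform on the sphere and the $\lambda_i$ are convex weights independent of $u$. Jensen's inequality bounds $\mathbb EY^q$ for $q\ge2$, and also $\mathbb EY^{-1/2}$.

(b) In each case the relevant vector has the law of $z+\alpha\sqrt{Q/m}\,G$ for a unit vector $z$. Here $G$ is standard Gaussian and independent of $Q=\frac2m\sum_j\zeta_j^2$, and the $\zeta_j$ are i.i.d. with $|\zeta_j|\le|w_j\cdot z|$.

For $Mz$ we have $\mathbb EQ=1$. For differences, the symmetry $w_j\mapsto-w_j$ gives $\mathbb EQ\le1$. For unit vectors at angle $\vartheta$, the arc-cosine formula gives
$$\mathbb EQ=1-\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi(1-\cos\vartheta)}\le1-c\vartheta.$$
The squared norm $X$ has mean $1+\alpha^2\mathbb EQ$, and $\|X-\mathbb EX\|_{(p)}\le C_p\alpha/\sqrt m$. Apply
$$s^{p}\le1+p(s-1)+C_p(s-1)^2(1+s^p)\qquad(s>0)$$
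with $s=X/\mathbb EX$ and $p=q/2$, followed by Cauchy–Schwarz.

For $q<0$ this needs $\mathbb EX^q\le C_q$. Project onto a subspace that contains $z$ and has dimension $k=\lfloor2|q|\rfloor+1$. On the ball of radius $1/2$, the density of $\mathcal N(z,\varsigma^2I_k)$ is at most $C_k$, uniformly in $\varsigma$. This gives the required bound. ∎

Put $b=\lceil m/\alpha^2\rceil$ and $\Lambda_k=(1+\alpha^2)^{k/2}$. Let $\Psi$ be a composition of $k\le2b$ layers, and let $J$ be its Jacobian at a fixed point. For unit vectors $z,u,u'$, iteration gives
$$\|Jz\|_{(q)}\le C_q\Lambda_k,\qquad \big\||Jz|^{-1}\big\|_{(q)}\le \frac{C_q}{\Lambda_k},\qquad \|\Psi u-\Psi u'\|_{(q)}\le C_q\Lambda_k|u-u'|.\tag{3}$$
The middle bound requires $q<m/4$. For large $m$ we also have $\mathbb E|Mz|^{-1}\le e^{-0.3\alpha^2}$. Therefore
$$S\ge e^{T/4}\quad\text{with probability }1-o_m(1).\tag{4}$$

### A.2 Collapse of the Input Domain

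For a compact set $K\subset\mathbb R^m\setminus\{0\}$ and a standard Gaussian vector $G$, define
$$U(K)=1-2\,\mathbb P_G(G\cdot h>0\text{ for all }h\in K).$$
A fresh neuron has a constant nonzero sign on $K$ with probability $1-U(K)$. Any two points of $K$ form an angle of at most $\pi U(K)$.

**Lemma A.2.** *We have $\mathbb EU(\Phi K)\le U(K)$. There is a $u_0>0$ such that, for large $m$ and $U(K)\le u_0$,*
$$\mathbb E\sqrt{U(\Phi K)}\le(1-c\alpha^2/m)\sqrt{U(K)}.$$

*Proof.* Fix $G$ and put $y_j(h)=a(G\cdot V_j)(w_j\cdot h)$. Changing the sign of $(V_j,w_j)$ fixes $y_j$. It switches the contribution of neuron $j$ to $G\cdot\Phi(h)$ between $y_j\vee0$ and $y_j\wedge0$. For any function $F$, the indicator $I(y)=\mathbf 1\{F+y>0\text{ on }K\}$ satisfies
$$I(y\vee0)+I(y\wedge0)\ge I(y)+I(0).$$
Replacing the neurons one at a time gives
$$\mathbb P(G\cdot\Phi(h)>0\text{ on }K)\ge\mathbb P(M^\top G\cdot h>0\text{ on }K),$$
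with $M$ as in Lemma A.1. Since $M^\top G$ is rotation invariant, the first claim follows.

Assume $U(K)>0$ and put $X=U(\Phi K)/U(K)$. The first claim gives $\mathbb E\sqrt X\le1-\frac12\mathbb E(1-\sqrt X)^2$. It therefore suffices to prove
$$\mathbb P(|X-1|>c\alpha/\sqrt m)\ge1/10.\tag{5}$$

Normalize the points of $K$ and fix $e\in K$. Put $s(h)=a\sigma(Wh)$ and $y=\Phi(e)$. Then $\Phi(h)=\lambda(h)y+r(h)$, where
$$\lambda(h)=\frac{s(h)\cdot s(e)}{|s(e)|^2},\qquad r(h)=h-\lambda(h)e+V\big(s(h)-\lambda(h)s(e)\big).$$
Given $W$, the vector $y\sim\mathcal N(e,|s(e)|^2I)$ is independent of $r$. With probability $1-o_m(1)$,
$$\|V\|,\|W\|\le3\sqrt m,\qquad |s(e)|\ge\alpha/(2\sqrt m),\qquad |y|\ge1/2.$$
On this event, $|\lambda-1|$ and $|r|$ are at most $Cu_0$. So $\Phi K$ generates the same cone as the points $\tilde y+k(h)$, where $k=r/(\lambda|y|)$, $|k|\le1/2$ and $k(e)=0$. Split $k$ into components parallel and orthogonal to $y$. Then
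$$U(\Phi K)=\mathbb E_G\Theta(H),\qquad H=\sup_{h\in K}\frac{G\cdot k_\perp(h)}{1+k_\parallel(h)}\ge0,\qquad\Theta(s)=\mathbb P(|\mathcal N(0,1)|\le s).$$

Now replace $y$ by $(1+\tau)y$, where $\tau=c_1\alpha/\sqrt m$, and call the new ratio $X'$. This replaces $H$ by a function no larger than $(1-\tau/2)H$.

The Lipschitz constant of $H$ in $G$ is at most $\sqrt{2\pi}\,\mathbb E_GH$. The Gaussian Poincaré inequality thus gives $\mathbb E_GH^2\le C(\mathbb E_GH)^2$. By the Paley–Zygmund and Markov inequalities, $H\asymp\mathbb E_GH$ with probability at least $c$. If $X\le2$ and $u_0$ is small, this forces $\mathbb E_GH\le1$. It follows that
$$\mathbb E_G\big[\Theta(H)-\Theta((1-\tau/2)H)\big]\ge c\tau\,\mathbb E_GH\ge c\tau\,\mathbb E_G\Theta(H).$$
Hence $X'\le(1-c_2\tau)X$.

For the above $W$, the Kullback–Leibler divergence between the laws of $(1+\tau)y$ and $y$ is at most $m\tau^2+\tau^2/(2|s(e)|^2)\le3c_1^2$. For small $c_1$, the laws of $X$ and $X'$ are therefore within $1/10+o_m(1)$ in total variation. If $|X-1|\le c_2\tau/4$ had probability above $9/10$, then with positive probability both $X$ and $X'$ would satisfy this bound while $X'\le(1-c_2\tau)X$. This is impossible, which proves (5). ∎

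**Lemma A.3.** *Fix $\nu\in(0,1/8]$. With probability $1-o_m(1)$,*
$$U(h_\ell(\mathcal X))\le m^{\nu-1}e^{-c(\ell/b-1)}\qquad\text{for all }\ell\ge b,\tag{6}$$
*where $c$ does not depend on $\nu$.*

*Proof.* Fix $x,x'$ and $q\ge2$. Put $D_\ell=|\tilde h_\ell(x)-\tilde h_\ell(x')|$, $s_\ell=\sqrt{|h_\ell(x)||h_\ell(x')|}/\Lambda_\ell$ and $Y_\ell=\mathbb E(s_\ell D_\ell)^q$. The inequality $|h||h'||\tilde h-\tilde h'|^2\le|h-h'|^2$, homogeneity and Lemma A.1 give
$$Y_{\ell+1}\le(1+C_q\alpha^2/m)\big(Y_\ell-c\alpha^2\,\mathbb E s_\ell^qD_\ell^{q+1}\big).$$
For $\ell\le b$, Hölder's inequality and (3) give $\mathbb Es_\ell^qD_\ell^{q+1}\ge c_qY_\ell^{1+1/q}$. Hence $\big((1+C_q\alpha^2/m)^{-\ell}Y_\ell\big)^{-1/q}$ increases by at least $c_q\alpha^2$ at each step. Use this with $2q$ in place of $q$, and remove $s_\ell$ by Cauchy–Schwarz and (3). For $m>8q$ we obtain
$$\|D_\ell\|_{(q)}\le C_q\min\{|x-x'|,\ (\ell\alpha^2)^{-1}\}\qquad(\ell\le b).\tag{7}$$

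The increments of the field $Z(x)=G\cdot\tilde h_b(x)$ thus have $L^q$ norm at most $C_q|x-x'|^{\nu/4}m^{\nu/4-1}$. Take $q>4d/\nu$. Kolmogorov's continuity theorem gives $\|\operatorname{osc}Z\|_{(q)}\le C_\nu m^{\nu/4-1}$. Since $Z(0)$ is standard normal,
$$\mathbb EU(h_b(\mathcal X))\le\mathbb P(|Z(0)|\le\operatorname{osc}Z)\le C_\nu m^{\nu/2-1}.$$
By Lemma A.2, the process $(1-c\alpha^2/m)^{b-\ell}\sqrt{U(h_\ell(\mathcal X))}$ is a supermartingale when stopped at the first $\ell\ge b$ with $U>u_0$. By the maximal inequality, it stays below $m^{(\nu-1)/2}$ with probability $1-O(m^{-\nu/4})$. On this event it is never stopped. ∎

*Proof of Theorem 2.1(i).* Let $\ell_*=\lceil Cb\log b\rceil$. The probability that (6) holds and some neuron after layer $\ell_*$ has nonconstant sign on $\mathcal X$ is at most
$$m\sum_{\ell\ge\ell_*}e^{-c(\ell/b-1)}\le1/m.$$
If there is no such neuron, every derivative of $g$ with respect to a later layer is a linear function of $h_{\ell_*}(x)$. The two copies have the same features up to sign. Thus $\dim\mathcal V\le2m^2\ell_*+m$, which also holds trivially when $L\le\ell_*$. ∎

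### A.3 Depth-Uniform Moment Bounds

**Lemma A.4.** *Fix $\nu\in(0,1/8]$. There is an event $\mathcal G$ of probability $1-o_m(1)$, determined by the initialization, on which $|g(0)|\ge m^{-\nu}S$, such that the following hold uniformly in $x\in\mathcal X$.*

*(a) For $i\in\{0,1\}$, $q\ge2$ and any $\mathscr F_i$-measurable vector $z$,*
$$\|\mathbf 1_{\mathcal G}\,p_i(x)\cdot z/S\|_{(q)}\le C_qm^{C_q\nu}\|z\|_{(q)},$$
*where $C_q$ does not depend on $\nu$.*

*(b) The ratio $\varrho(x)=g(x)/g(0)$ satisfies $\|\mathbf 1_{\mathcal G}\varrho(x)^{\pm1}\|_{(8)}\le C$ and $\|\mathbf 1_{\mathcal G}(\varrho(x)-|\bar x|)\|_{(2)}=o_m(1)$.*

*Proof.* Divide the layers into $K=\lfloor L/b\rfloor$ stages, ending at $\ell_k=kb$ for $k<K$ and at $\ell_K=L$. Put
$$\rho_k=|h_{\ell_k}(0)|,\qquad B_{j,k}=J_{\ell_j,\ell_k}(0),\qquad\Gamma_k=m^\nu k^6.$$
Let $\mathcal G_k\in\mathscr F_{\ell_k}$ be the event that (6) holds up to layer $\ell_k$ and that, for $1\le j\le l\le k$,
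$$\frac{\|B_{j,l}\|_F}{\sqrt m}\le\Gamma_l\frac{\rho_l}{\rho_j},\qquad \frac{\rho_l}{\rho_{l-1}}\ge\frac{\Lambda_{\ell_l-\ell_{l-1}}}{\Gamma_l},\qquad \rho_l\ge m^{-\nu}C_1^{-l}\Lambda_{\ell_l}.$$
Let $\mathcal G$ be $\mathcal G_K$ together with the conditions
$$\frac{\|B_{j,K}\|_F}{\sqrt m}\le\Gamma_j\frac{\rho_K}{\rho_j}\ \ (1\le j\le K),\qquad |v|\le2\sqrt m,\qquad|v\cdot\tilde h_L(0)|\ge m^{-\nu}.$$
For large $C_1$, Lemmas A.1 and A.3, (3) and a union bound give $\mathbb P(\mathcal G)=1-o_m(1)$.

(a) We first compare the Jacobians of one stage, of length $k$, at two points with angle $\vartheta$. Let $\xi_\ell,\xi'_\ell$ be the two images of a unit vector, and let $\vartheta_\ell$ be the current angle between the two points. A neuron separates the points with probability $\vartheta_\ell/\pi$. This event depends only on the direction of a two-dimensional projection of its weight. Hence
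$$\mathbb E\big[|\xi_{\ell+1}-\xi'_{\ell+1}|^2\mid\mathscr F_\ell\big]\le(1+\alpha^2)|\xi_\ell-\xi'_\ell|^2+C\alpha^2\vartheta_\ell\big(|\xi_\ell|^2+|\xi'_\ell|^2\big).$$
By (3), $\|\vartheta_\ell\|_{(2)}\le C\vartheta$. Summing and using Cauchy–Schwarz gives $\mathbb E|\xi_k-\xi'_k|^2\le Cm\vartheta\Lambda_k^2$. Interpolation with (3) then gives
$$\|\xi_k-\xi_k'\|_{(q)}\le C_q(m\vartheta)^{1/(2q)}\Lambda_k.\tag{8}$$

Normalize $\|z\|_{(q)}=1$. Put $z_k=J_{i,\ell_k}(x)z$ and $a_k=\|\mathbf 1_{\mathcal G_k}z_k/\rho_k\|_{(q)}$. By (3), $a_k\le m^\nu C_q^k$. Let $\eta_j=(m^\nu e^{-cj})^{1/(2q)}$, and choose $k_0=\lceil C'_q\nu\log m\rceil$ so that $\sum_{j>k_0}\Gamma_j^3\eta_j\le C_q$. Then $a_k\le C_qm^{C_q\nu}$ for $k\le k_0$.

For $k>k_0$, write $E_j=J_{\ell_{j-1},\ell_j}(x)-B_{j-1,j}$ and expand
$$z_k=B_{k_0,k}z_{k_0}+\sum_{k_0<j\le k}B_{j,k}E_jz_{j-1}.\tag{9}$$
In the $j$th term, use the first inequality defining $\mathcal G_k$, and integrate out $B_{j,k}$ with Lemma A.1(a). Then use the second inequality, and integrate out stage $j$ with (6) and (8). This yields
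$$a_k\le C_q\Gamma_k\Sigma_k,\qquad \Sigma_k:=a_{k_0}+\sum_{k_0<j\le k}\Gamma_j\eta_ja_{j-1}.$$
Thus $\Sigma_k\le(1+C_q\Gamma_k^2\eta_k)\Sigma_{k-1}$, and so $\Sigma_k\le C_qa_{k_0}$ for all $k$.

Apply (9) once more with $k=K$, now using the additional condition in $\mathcal G$. The $L^q$ norm of $z_K/S$ on that event is at most
$$C_q\Big(\Gamma_{k_0}a_{k_0}+\sum_{j>k_0}\Gamma_j^2\eta_ja_{j-1}\Big)\le C_qm^{C_q\nu}.$$
The conditions on $v$ were not used, so we may drop them and integrate $v\cdot z_K$ over $v$. This proves (a).

(b) On $\mathcal G$, (6) gives $v\cdot\tilde h_L(x)=(1+o_m(1))\,v\cdot\tilde h_L(0)$. It remains to treat $|h_L(x)|/|h_L(0)|$. A stage multiplies the ratio of the two norms by $\omega=|\Psi u|/|\Psi u'|$, where $u,u'$ are the incoming unit vectors. By (3), conditionally on the past,
$$\|\omega^{\pm1}-1\|_{(8)}\le C|u-u'|.$$
For stage $j\ge2$, we have $|u-u'|\le Cm^{\nu-1}e^{-cj}$ on $\mathcal G_{j-1}$. Multiplying these conditional bounds proves the first claim. It also shows that these stages together contribute a factor tending to one in probability.

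Split the first stage at layer $\ell=\lceil\sqrt m/\alpha^2\rceil$. Its second part contributes a factor tending to one, by (7) and the same bound on $\omega$. In its first part, $|h_\ell|/(\Lambda_\ell|h_0|)$ and its reciprocal both have mean at most $1+Cm^{-1/2}$, so this ratio tends to one as well. Finally, $|h_0(x)|/|h_0(0)|\to|\bar x|$. Convergence in probability and the $L^8$ bound give the second claim. ∎

### A.4 Lazy Regime

*Proof of Theorem 2.1(ii).* Let $P=e^{c_0T}$, where $c_0$ is a small absolute constant. By (1), $P\ge nmL$ for large $m$. With probability $1-o_m(1)$, (4) and $\mathcal G$ hold, and $|v|$, $\|V_\ell\|$, $\|W_\ell\|$ and $|y_i|$ are all at most $P$.

Call $x$ *regular* if, for all $k\le\ell$ and every row $w_j$ of $W_\ell$,
$$\|J_{k,\ell}\|\le P^C\frac{|h_\ell|}{|h_k|},\qquad|h_{\ell-1}|\le P^C|h_\ell|,\qquad|w_j\cdot\tilde h_{\ell-1}|\ge P^{-C},\qquad|h_L|\le P^CS.$$
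Here and below the exponents are absolute constants. By Lemmas A.1 and A.4, the probability that $\mathcal G$ holds and a given $x$ is irregular is at most $P^{-3}$. So with probability $1-o_m(1)$, all training inputs are regular and the irregular set has measure at most $P^{-2}$.

Freeze the activations at a regular $x$, and perturb $\theta_0$ by a possibly complex vector of norm $s\le1$. Each $M_\ell$ changes by at most $CPs$. Expanding the product shows that $h_\ell$ changes by at most
$$|h_\ell|\big((1+P^Cs)^L-1\big).$$
For $s\le P^{-C'}$, real perturbations therefore change no activation, and the frozen network is bounded by $P^CS$. By Cauchy's estimates, the gradient and Hessian of $f(x;\cdot)/S$ are at most $P^C$ on the ball of half this radius.

In the variable $w=S(\theta-\theta_0)$, training is gradient flow at unit speed. Inside this ball, at regular inputs,
$$|\nabla_wf-\phi|\le P^C|w|/S,\qquad|f-w\cdot\phi|\le P^C|w|^2/S.$$
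The energy identity gives $|w_t|^2\le tP^2$. By (4), for small $c_0$ the flow stays in the ball until time $e^{T/20}$. The loss is smooth there, so the solution is unique.

Along the solution, the vector field differs from that of the linear model by at most $P^C(1+t)/S$. The linear flow is nonexpansive, so $|w_t-\bar w_t|\le P^Ce^{T/10-T/4}$. For small $c_0$, it follows that $|f(x;\theta_t)-\mathsf L_ty(x)|\le1/P$ at every regular $x$. Clipping handles the irregular set, and $\|\hat f_t-[\mathsf L_ty]\|\le3/P$. ∎

## B. Proof of Theorem 3.1

We use two facts about a linear space $\mathcal V$ of dimension at most $k$, where $k\ge1$ (Györfi et al., 2002, Theorems 9.4, 9.5 and 11.2, combined as in the proof of their Theorem 11.3).

- For $s\in(0,1)$, the clipped class $[\mathcal V]$ is covered by $(C/s)^{Ck}$ balls of $L^2$ radius $s$.
- $\mathbb E\sup_{u\in\mathcal V}\big(\|[u]-f_*\|-2\|[u]-f_*\|_n\big)_+^2\le Ck\log n/n$.

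**Lemma B.1.** *Condition on an initialization with $\dim\mathcal V\le k_*$. There is a random variable $\Xi\geq0$ with $\mathbb E\Xi\le C(1+\sigma_0^2)k_*\log n/n$ such that, for all $t>0$ and all $w$,*
$$\mathcal E([\mathsf L_ty])\le C\big(\|f_*-w\cdot\phi\|_n^2+|w|^2/t\big)+\Xi.$$

*Proof.* Let $\mathsf K=(\phi(x_i)\cdot\phi(x_j)/n)_{ij}$. The error on the sample is $-e^{-t\mathsf K}f_*+(I-e^{-t\mathsf K})\varepsilon$. The first term has empirical norm at most $\|f_*-w\cdot\phi\|_n+|w|/\sqrt t$. The second is no longer than the projection of $\varepsilon$ onto the range of $\mathsf K$, whose expected squared empirical norm is at most $\sigma_0^2k_*/n$. Clipping reduces the error. Now apply the second fact. ∎

Any directional derivative of $g$, divided by $S$, equals $w\cdot\phi$ for a vector $w$ with the same norm as the direction. We may therefore work with a single copy of the network.

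*Proof of Theorem 3.1.* Fix a Lipschitz function $f_1$, on which constants may now depend, and set $u(x)=f_1(x)h_1(x)/|\bar x|\in\mathbb R^m$. With probability $1-o_m(1)$ we have $\|V_1\|,\|W_1\|\le3\sqrt m$, so $u$ is bounded and Lipschitz with constants independent of $m$.

Extend $u$ with compact support and mollify it at scale $r$. The result $u_r$ satisfies $|u_r-u|\le Cr$ and $\int(1+|\kappa|)^2|\hat u_r(\kappa)|\,d\kappa\le Cr^{-d-2}$. Let $\chi$ be a smooth cutoff equal to one on $[-\sqrt d,\sqrt d]$. On this interval,
$$e^{i\tau s}=\int\big(\chi(z)e^{i\tau z}\big)''\,\sigma(s-z)\,dz.$$
As in Breiman (1993), Fourier inversion now gives $u_r(x)=\int_{\mathbb S^d}\sigma(\omega\cdot\bar x)\,d\mu(\omega)$ on $\mathcal X$, for a vector measure $\mu$ of total variation at most $Cr^{-d-2}$.

The first-layer neurons are $\sigma(\omega_j\cdot\bar x)$, where the $\omega_j$ are independent $\mathcal N(0,A^\top A/m)$. With probability $1-o_m(1)$, the directions of those with $|\omega_j|\ge1$ form an $m^{-1/(2d)}$-net of $\mathbb S^d$. Move $\mu$ to this net, and take $r=m^{-1/(2d(d+3))}$. We obtain an $\mathscr F_1$-measurable matrix $\Delta$ with
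$$a\Delta\,\sigma(W_1h_0)=u+e,\qquad\sup_x|e(x)|\le Cr,\qquad\|\Delta\|_F\le Cm^{3/2}/\alpha.$$
Off these events, set $e=0$.

Differentiate $g$ with respect to $V_1$ in the direction $S\Delta/g(0)$. By (2), this produces
$$w\cdot\phi(x)=f_1(x)\frac{\varrho(x)}{|\bar x|}+\frac{p_1(x)\cdot e(x)}{g(0)}.$$
By Lemma A.4, on $\mathcal G$ the first term tends to $f_1$ in mean square, and the second has root mean square at most $Cm^{C\nu}r$. This tends to zero if $\nu$ is small in terms of $d$. Moreover, $|w|^2\le Cm^4\alpha^{-2}=o(n^4)$ and $k_*\log n=o(n)$.

Lemma B.1 and Theorem 2.1 give $\sup_{t\in\mathcal I}\mathcal E(\hat f_t)\le C\|f_*-f_1\|^2+o_{\mathbb P}(1)$, where this last $C$ is absolute. Lipschitz functions are dense in $L^2$, which completes the proof. ∎

## C. Proof of Theorem 3.3

From now on $m$ is fixed, and constants may depend on $m$ and $\beta$. Use Lemma A.4 with $\nu=1/8$. Choose $m_0$ so that the event on $A$, the event $\mathcal G$ and the conclusions of Theorem 2.1 hold together with probability at least $1-\delta/2$. All further events will have probability $1-o(1)$ as $n\to\infty$.

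Since $\mathcal E(\hat f_t)\le4$, we may assume $n^{-1/2}\le\alpha\le n^{-\epsilon/8}$. We may also assume $\beta<1$, because the case $\beta=1$ follows by decreasing $\beta$ and $\epsilon$ slightly. Fix a small $\iota>0$, and define $N$ and $r$ by
$$N=\lceil\alpha^{\iota-2}\rceil,\qquad Nr^d=\alpha^{-8\iota}.$$
Then $\alpha^2\le r<1$. We approximate the target using only the first $N$ layers.

### C.1 Regularity of the Early Layers

Write $J_\ell=J_{0,\ell}$, and fix a small constant $\eta>0$. Let $\mathcal R_\ell$ be the event that, for all $x,x'\in\mathcal X$,
$$\|J_\ell(x)-I\|\le\eta,\qquad\|J_\ell(x)-J_\ell(x')\|\le\alpha^{-\iota}\big(|x-x'|^{1/2}+\alpha\big).$$

**Lemma C.1.** *With probability $1-o(1)$, $\mathcal R_\ell$ holds for all $\ell\le N$.*

*Proof.* Stop at the first layer where $\sup_x\|J_\ell(x)-I\|>\eta$. Before this layer, $\tilde h_\ell$ is $C$-Lipschitz. The stopped process $J_\ell(x)-I$ is a martingale whose increments have $L^q$ norm at most $C_q\alpha$. Burkholder's inequality bounds its $L^q$ norm by $C_q\alpha\sqrt N\le C_q\alpha^{\iota/2}$.

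The stopped difference $X_\ell=J_\ell(x)-J_\ell(x')$ is also a martingale. In Frobenius norm, its increment $D$ has conditional moments $\mathbb E|D|^q\le C_q\alpha^q(|X_\ell|^q+|x-x'|)$. For centered $D$ and $q\ge2$,
$$\mathbb E|X+D|^q\le|X|^q+C_q\big(|X|^{q-2}\mathbb E|D|^2+\mathbb E|D|^q\big).$$
Young's inequality and iteration give $\|X_\ell\|_{(q)}\le C_q(|x-x'|^{1/2}+\alpha)$.

Partition $\mathcal X$ into cubes of side $\asymp\alpha^4$. Taking $q$ large, a union bound gives both required estimates at all cube centers up to the stopping layer, with $\eta/2$ and $\alpha^{-\iota/2}$ in place of $\eta$ and $\alpha^{-\iota}$.

A given layer has a neuron of nonconstant activation on a given cube with conditional probability at most $C\alpha^4$. The probability that some cube has more than $2d$ such layers is at most $C\alpha^{-4d}(N\alpha^4)^{2d+1}=o(1)$. With probability $1-o(1)$, all weights in the first $N$ layers are at most $\log(1/\alpha)$ in absolute value.

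For $x$ in a cube with center $x_c$, the matrix $J_\ell(x_c)^{-1}J_\ell(x)$ is then a product of at most $2d$ nontrivial factors
$$J_k(x_c)^{-1}M_k(h_{k-1}(x))J_{k-1}(x_c)=I+O(\alpha\log^2(1/\alpha)).$$
This extends the estimates to all inputs and shows that the process is not stopped. ∎

Choose a matrix $\mathsf T$ with $\|\mathsf T^{\pm1}\|\le2$ and $\mathsf Th_0(x)=(x,0,1)$. On $\mathcal R_\ell$ we can write
$$\mathsf Th_\ell(x)=\lambda_\ell(x)\,(Z_\ell(x),1),\qquad Z_\ell(x)=(x,0)+\zeta_\ell(x)\in\mathbb R^{m-1},$$
where $\lambda_\ell-1$ and $\zeta_\ell$ have supremum norm and Lipschitz constant at most $C\eta$. A neuron of the next layer with weight $w_j$ is active exactly when $\omega\cdot Z_\ell(x)>z$, where $(\omega,-z)=\mathsf T^{-\top}w_j$. When needed, we extend $\lambda_\ell,\zeta_\ell,h_\ell,J_\ell$ to $\mathbb R^d$ by nearest-point projection onto $\mathcal X$.

### C.2 A Lower Bound for Bent Half-Spaces

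For $s\in(0,1)$, define a Sobolev norm truncated at scale $r$ by
$$\|u\|_s^2=\|u\|^2+\int_{|y|\ge r}\frac{\|u(\cdot+y)-u\|^2}{|y|^{d+2s}}\,dy\ \asymp\int\min\{1+|\kappa|,r^{-1}\}^{2s}|\hat u(\kappa)|^2\,d\kappa.$$
Let $\|\cdot\|_{-s}$ be its dual norm. Elements of $L^2(\mathcal X)$ are extended by zero. Put $B=3\sqrt d+5$ and
$$\Omega=\{(\omega',\omega'')\in\mathbb R^d\times\mathbb R^{m-d-1}:1\le|\omega'|\le2,\ |\omega''|\le1\}.$$

**Lemma C.2.** *Let $Z(x)=(x,0)+\zeta(x)$, where the supremum norm and Lipschitz constant of $\zeta$ are at most $\eta'$, and $\eta'$ is sufficiently small in terms of $s,d,m$. For $\xi\in L^2(\mathcal X)$, set*
$$H_\omega(z)=\int\xi(x)\mathbf 1\{\omega\cdot Z(x)>z\}\,dx,\qquad Q(\xi)=\int_\Omega\int_{-B}^BH_\omega(z)^2\,dz\,d\omega.$$
*Then $\|\xi\|_{-s}^2\le C\big(r^{2s-d-1}Q(\xi)+r^{2s}\|\xi\|^2\big)$.*

*Proof.* Take a nonzero, smooth, even function $\varphi(\omega)=\varphi_1(\omega')\varphi_2(\omega'')\ge0$ supported in $\Omega$, with $\varphi_1$ radial and $\int\varphi_2=1$. Define
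$$P_\tau=\tau^d\int\varphi(\omega)\Big|\int\xi(x)e^{-i\tau\omega\cdot Z(x)}dx\Big|^2d\omega,\qquad I=\int_0^{1/r}(1+\tau)^{-2s}P_\tau\,\frac{d\tau}\tau.$$
Let $P^0_\tau$ and $I^0$ be the same quantities for $\zeta=0$. Since $P_\tau^0=\int\varphi_1(\kappa/\tau)|\hat\xi(\kappa)|^2d\kappa$,
$$\|\xi\|_{-s}^2\le CI^0+Cr^{2s}\|\xi\|^2.\tag{10}$$

Let $\chi$ be a smooth cutoff supported in $[-B,B]$ and equal to one on $[1-B,B-1]$. The image of the measure $\xi\,dx$ under $\omega\cdot Z$ is $\chi'H_\omega-(\chi H_\omega)'$. Plancherel's theorem in $z$ gives
$$\int_0^\infty(1+\tau)^{-2}\Big|\int\xi e^{-i\tau\omega\cdot Z}\Big|^2d\tau\le C\int_{-B}^BH_\omega^2.$$
Consequently,
$$I\le Cr^{2s-d-1}Q(\xi).\tag{11}$$

The difference $P_\tau-P_\tau^0$ is the quadratic form of the kernel
$$E(x,x')=\tau^d\big[\hat\varphi(\tau(Z(x)-Z(x')))-\hat\varphi(\tau(x-x',0))\big].$$
Since $\hat\varphi$ is a Schwartz function, for multi-indices $|i|,|j|\le1$ we have almost everywhere
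$$|\partial_x^i\partial_{x'}^jE|\le C\eta'\tau^{d+|i|+|j|}(1+\tau|x-x'|)^{-d-1}.$$
Only first derivatives of $\zeta$ occur here. Write $\xi=u-\tau^{-2}\Delta u$, integrate by parts at most once in each variable, and apply Schur's test. This gives
$$|P_\tau-P^0_\tau|\le C\eta'\big(\|u\|^2+\tau^{-2}\|\nabla u\|^2\big)\le C\eta'\int\frac{\tau^2}{\tau^2+|\kappa|^2}|\hat\xi(\kappa)|^2d\kappa.$$
Integrate against $(1+\tau)^{-2s}d\tau/\tau$. The resulting weight is $O(|\kappa|^{-2s})$ for $|\kappa|\ge1$ and $O(\log(2/|\kappa|))$ for $|\kappa|\le1$. In the latter range $|\hat\xi(\kappa)|\le C\|\xi\|_{-s}$, because $\xi$ is supported in $\mathcal X$. Thus $|I-I^0|\le C\eta'\|\xi\|_{-s}^2$. Combine this with (10) and (11), and absorb the error. ∎

### C.3 Approximation by Tangent Features

The next lemma uses the trace supermartingale of Tropp (2011). The dimension is removed in the manner of Minsker (2017).

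**Lemma C.3.** *Let $\psi_1,\dots,\psi_N$ be adapted vectors of norm at most one in a separable Hilbert space. With probability at least $1-(N+1)e^{-u}$, every linear functional $\xi$ of norm at most one satisfies*
$$\sum_\ell\xi(\psi_\ell)^2\ge\tfrac12\sum_\ell\mathbb E[\xi(\psi_\ell)^2\mid\mathscr F_{\ell-1}]-u.$$

*Proof.* First work in finite dimension. Put $X_\ell=\psi_\ell\psi_\ell^\top$ and $Y=\sum_\ell(\frac12\mathbb E[X_\ell|\mathscr F_{\ell-1}]-X_\ell)$. Lieb's concavity theorem gives
$$\mathbb E\operatorname{tr}e^{H-X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^{-X})$$
for a fixed symmetric $H$. For $0\preceq X\preceq I$, we have $\log\mathbb Ee^{-X}\preceq-\frac12\mathbb EX$. Iterating gives $\mathbb E\operatorname{tr}(e^Y-I)\le0$.

The negative eigenvalues of $Y$ have total size at most $\sum_\ell\operatorname{tr}X_\ell\le N$. Hence $\mathbb Ee^{\lambda_{\max}(Y)}\le N+1$. Monotone convergence over finite-dimensional compressions extends this to the general case. Apply Markov's inequality. ∎

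**Proposition C.4.** *With probability $1-o(1)$, every $F\in H^\beta(\mathcal X)$ has a representation*
$$Fg/S=w\cdot\phi+p_0\cdot e/S,\qquad|w|\le C\alpha^{-2}\|F\|_{H^\beta},\qquad\|e\|\le Cr^\beta\|F\|_{H^\beta},$$
*with $e\in L^2(\mathcal X;\mathbb R^m)$.*

*Proof.* *Choice of features.* Let $E_\ell$ be the event that in layer $\ell$:

- the first neuron has $(\omega,z)\in\Omega\times[-B,B]$ and $|V_1|\le1$;
- every other neuron has $|\omega|\le1$ and $z\ge B$.

This event is independent of $\mathscr F_{\ell-1}$. Using the parameters of the first neuron, define on $\mathcal X$
$$\psi_\ell=\mathbf 1_{E_\ell\cap\mathcal R_{\ell-1}}\ \lambda_{\ell-1}\,J_{\ell-1}^{-1}V_1\ \mathbf 1\{\omega\cdot Z_{\ell-1}>z\}.$$
On $E_\ell\cap\mathcal R_{\ell-1}$, only the first neuron can be active. Where it is active, $M_\ell V_1=(1+aw_1\cdot V_1)V_1$. Since $p_\ell=J_\ell^{-\top}p_0$, the derivative of $g$ with respect to $w_1$ in the direction $\mathsf T^\top(0,\dots,0,1)$ equals
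$$\frac a{1+aw_1\cdot V_1}\;p_0\cdot\psi_\ell.$$
So for any coefficient vector $\mathbf c=(c_\ell)$,
$$p_0\cdot\sum_\ell c_\ell\psi_\ell/S=w\cdot\phi\quad\text{for some }w\text{ with }|w|\le C|\mathbf c|/\alpha.\tag{12}$$

*Upper bound for one feature.* The function $\omega\cdot Z_{\ell-1}$ is $C$-Lipschitz, and it increases at rate at least $1/2$ in the direction of $\omega'$. A translation by $y$ therefore changes the indicator, including that of $\mathcal X$, on a set of measure $O(|y|)$. By the definition of $\mathcal R_{\ell-1}$,
$$\|\psi_\ell(\cdot+y)-\psi_\ell\|^2\le C\alpha^{-2\iota}\min\{1,|y|\}\qquad(|y|\ge r).$$
Hence $\|\psi_\ell\|_{1/2}^2\le\alpha^{-3\iota}$ for small $\alpha$.

*Lower bound on average.* For $\xi\in L^2(\mathcal X;\mathbb R^m)$, put $\xi_\ell=\lambda_{\ell-1}J_{\ell-1}^{-\top}\xi$. The density of $(\omega,z)$ is bounded below on $\Omega\times[-B,B]$, and $V_1$ is isotropic. Apply Lemma C.2 to each coordinate of $\xi_\ell$. On $\mathcal R_{\ell-1}$, for $s\in\{1/2,\beta\}$,
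$$\mathbb E[\langle\psi_\ell,\xi\rangle^2\mid\mathscr F_{\ell-1}]\ge cr^{d+1-2s}\|\xi_\ell\|_{-s}^2-Cr^{d+1}\|\xi\|^2.$$
Write $\mathsf G(\xi)=\sum_{\ell\le N}\langle\psi_\ell,\xi\rangle^2$. Apply Lemma C.3 in the norm $\|\cdot\|_{1/2}$ with $u=\alpha^{-\iota}$, together with Lemma C.1. With probability $1-o(1)$, for all $\xi$ and both values of $s$,
$$cr^{d+1-2s}\sum_{\ell\le N}\|\xi_\ell\|_{-s}^2\le\mathsf G(\xi)+C\alpha^{-8\iota}r\|\xi\|^2+\alpha^{-4\iota}\|\xi\|_{-1/2}^2.\tag{13}$$

*Removing the Jacobians.* Let $D$ be a matrix function with modulus of continuity $\varpi$. By the definition of $\|\cdot\|_s$ and duality, multiplication by $D$ has squared operator norm at most
$$C\|D\|_\infty^2+C\int_{|y|\ge r}\varpi(|y|)^2|y|^{-d-2s}dy$$
in both $\|\cdot\|_s$ and $\|\cdot\|_{-s}$. We have $\xi=\lambda_{\ell-1}^{-1}J_{\ell-1}^\top\xi_\ell$. By (2), we also have $h_0\cdot\xi=\lambda_{\ell-1}^{-1}h_{\ell-1}\cdot\xi_\ell$, and this second multiplier is Lipschitz. Therefore
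$$\|\xi\|_{-1/2}^2\le\alpha^{-3\iota}\|\xi_\ell\|_{-1/2}^2,\qquad\|h_0\cdot\xi\|_{-\beta}\le C\|\xi_\ell\|_{-\beta}.$$
For $s=1/2$, the left side of (13) is thus at least $c\alpha^{-5\iota}\|\xi\|_{-1/2}^2$. For small $\alpha$, it follows that the last term of (13) is at most the sum of the two terms before it. Now take $s=\beta$ to get
$$\|h_0\cdot\xi\|_{-\beta}^2\le C\big(r^{2\beta-1}\mathsf G(\xi)+r^{2\beta}\|\xi\|^2\big).\tag{14}$$

*Duality.* Extending $F$ to $H^\beta(\mathbb R^d)$ gives $|\langle Fh_0,\xi\rangle|\le C\|F\|_{H^\beta}\|h_0\cdot\xi\|_{-\beta}$. By (14) and the Hahn–Banach and Riesz theorems,
$$Fh_0=\sum_\ell c_\ell\psi_\ell+e,\qquad|\mathbf c|\le Cr^{\beta-1/2}\|F\|_{H^\beta},\qquad\|e\|\le Cr^\beta\|F\|_{H^\beta}.$$
Take the inner product with $p_0/S$, and use (2), (12) and $r\ge\alpha^2$. ∎

### C.4 Proof of the Risk Bound

Take $F=f_*S/g$. Lemma A.4(b) gives $\|\mathbf 1_{\mathcal G}S/g(x)\|_{(8)}\le C$. Integrating Lemma A.4(a) along a segment gives $\|\mathbf 1_{\mathcal G}(g(x)-g(x'))/S\|_{(4)}\le C|x-x'|$. By Hölder's inequality,
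$$\mathbb E\,\mathbf 1_{\mathcal G}|F(x)-F(x')|^2\le C|f_*(x)-f_*(x')|^2+C|x-x'|^2.$$
Integrating against $|x-x'|^{-d-2\beta}$ yields $\mathbb E\,\mathbf 1_{\mathcal G}\|F\|_{H^\beta}^2\le CR^2$.

Let $w,e$ be given by Proposition C.4. They do not depend on the sample. Apply Markov's inequality, using Lemma A.4(a) with large $q$ for the last bound below. On $\mathcal G$, outside an event of probability $o(1)$,
$$\|F\|_{H^\beta}\le n^\iota R,\qquad\|e\|_n\le n^\iota\|e\|,\qquad\max_i|p_0(x_i)|/S\le n^\iota.$$
Since $r^d\asymp\alpha^{2-9\iota}$ and $\alpha^{-2}\le n$, we get
$$\|f_*-w\cdot\phi\|_n^2\le n^{C\iota}R^2\alpha^{4\beta/d}.$$
For $t\ge n^4\ge\alpha^{-8}$, we also have $|w|^2/t\le Cn^{2\iota}R^2\alpha^4$. Lemma B.1 now gives, outside a further event of probability $o(1)$,
$$\sup_{t\ge n^4}\mathcal E([\mathsf L_ty])\le n^{C\iota}\Big(R^2\alpha^{4\beta/d}+\frac1{n\alpha^2}\Big).\tag{15}$$
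The same proof gives (15) for noiseless labels. Finally, (1) implies $e^{-cT}\le n^{-2}$ when $m_0$ is large. Theorem 2.1(ii), with $\iota$ small, completes the proof. ∎

## D. Proof of Theorem 3.5

We may assume $\epsilon<1/2$. Enlarge $m_0$ so that Theorem 2.1 and (15) each fail with probability at most $\delta/3$ for large $n$. Since the error in Theorem 2.1(ii) is at most $n^{-2}$, it suffices to treat $[\mathsf L_ty]$.

Divide $\mathcal X$ into $k$ equal cubes. In cube $j$, place a rescaled copy $\chi_j$ of a fixed smooth bump with values in $[0,1]$, equal to one on half the volume of the cube. For $\omega\in\{\pm1\}^k$, let $u_\omega=\frac12\sum_j\omega_j\chi_j$. Then $\|u_\omega\|_{H^\beta}\le Ck^{\beta/d}$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of all sign vectors.

**Case 1: the bias term is the larger.** Take $k\asymp k_*\log^2n$. The targets $f_\omega=ck^{-\beta/d}u_\omega$ belong to $\mathcal F_\beta(1)$. Let $s=c'k^{-\beta/d}$ with $c'$ small. Any $L^2$ ball of radius $2s$ contains at most a fraction $e^{-k/8}$ of these targets.

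When $\dim\mathcal V\le k_*$, the class $[\mathcal V]$ is covered by $(C/s)^{Ck_*}=e^{o(k)}$ balls of radius $s$. So only a fraction $o(1)$ of the targets lie within distance $s$ of $[\mathcal V]$. Averaging over the initialization gives one fixed target for which this happens, together with $\dim\mathcal V\le k_*$, with probability $o(1)$. Outside these exceptional events, the risk for that target is at least $s^2\ge n^{-\epsilon/2}\alpha^{4\beta/d}$.

**Case 2: the variance term is the larger.** Here $\alpha^{-2}\ge n^{1/3}$. We show that $f_*=0$ works. Take $k\asymp\alpha^{-2}n^{-\epsilon/2}$ and $\lambda^2=k/(n\log n)$. Consider the auxiliary labels $y'_i=\lambda u_\omega(x_i)+\varepsilon_i$, where $\omega$ is uniform.

The mutual information between $\omega$ and these data is at most $n\lambda^2/(2\sigma_0^2)=o(k)$. By Fano's inequality and the Hamming ball bound, any procedure recovers three quarters of the signs with probability $o(1)$.

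Apply (15), with small $\iota$, to the noiseless labels $u_\omega(x_i)$ and $R=Ck^{\beta/d}$. Its right side is $o(1)$, because $n\alpha^2\ge n^\epsilon$. So with probability at least $1-\delta/3$, we have $|\mathsf L_tu_\omega-u_\omega|\le1/8$ outside a set of measure $o(1)$.

Suppose that also $\|[\mathsf L_t\varepsilon]\|^2\le\lambda^2/\log n$. Then $|\mathsf L_t\varepsilon|\le\lambda/8$ outside a set of measure $o(1)$. By linearity,
$$\mathsf L_ty'=\lambda\,\mathsf L_tu_\omega+\mathsf L_t\varepsilon.$$
Taking the majority sign of this function on each set $\{\chi_j=1\}$ would then recover all but $o(k)$ of the signs.

Consequently, with probability at least $1-\delta/3-o(1)$,
$$\|[\mathsf L_t\varepsilon]\|^2>\frac{k}{n\log^2n}\ge\frac{n^{-3\epsilon/4}}{n\alpha^2}.$$
The left side is the risk of $[\mathsf L_ty]$ when $f_*=0$. The two cases prove the theorem. ∎
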